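# Reduced bases for parametrized Optimal Transport problems: the order of convergence for densities with small jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quadratic optimal transport on the flat torus of dimension $d\ge2$ between two mixtures with $p$ free weights. The target densities are smooth and positive. The source densities are only measurable, bounded above and below, with relative jumps of at most a small number $\delta$. We prove that the source-side Kantorovich potential is $c_d/\delta$ times differentiable with respect to the data, and that the order $1/\delta$ is optimal. The worst-case Kolmogorov widths of the family of potentials decay algebraically, with an exponent comparable to $1+1/(p\delta)$. For continuous positive source densities, the dependence is $C^\infty$ and an explicit snapshot model converges faster than every power. No better rate holds for all such densities, whatever the reduced basis. In particular, the exponential convergence known for linear elliptic problems with rough coefficients fails for optimal transport.

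## Notations

- Functions on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ are viewed as periodic functions. The ball of radius $r$ centered at $0$ is $B_r$.
- For a convex function $\phi$, we set $\mathcal L_\phi v:=\operatorname{cof}(D^2\phi):D^2v=\operatorname{div}(\operatorname{cof}(D^2\phi)\nabla v)$.
- For $0<r\le1$, we set $\|h\|_{(r)}:=\|h\|_\infty+r^{1/2}[h]_{C^{1/2}}$. This norm is submultiplicative.
- The positive constants $c_d,C_d$ depend only on $d$, and $c_*,C_*$ are absolute. The dependence of $c,C$ is specified where they appear. All constants may change from line to line.

## 1 Introduction

A reduced basis method is efficient only if the solutions it has to reproduce lie close to a space of small dimension. This is measured by the Kolmogorov width $d_n$, the smallest worst-case error achievable with a space of dimension $n$. This work estimates, from above and from below, the widths of parametrized Optimal Transport (OT) problems. We first recall what is known for linear problems and for OT, and then state our results.

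**Reduced Basis Methods.** Consider a uniformly elliptic linear diffusion equation whose coefficient is affine in $p$ parameters. Its solution is analytic in the parameters, and $d_n\le Ce^{-cn^{1/p}}$ [1, 7]. No regularity in space is needed, since bounded measurable coefficients suffice. Greedy algorithms inherit such decay properties from the widths [2]. These two facts largely explain the success of reduced bases.

**Stability and regularity of Optimal Transport.** For rough measures, the dependence of potentials on the marginals is described by Hölder and Lipschitz estimates; see [9] and, for recent sharp results, [15, 17]. Loeper [16] estimated a first derivative for densities close to a constant. For Hölder densities, the implicit function theorem applies in Schauder spaces, which gives differentiability of the potentials [13] and a second variation formula for the cost [6]. This route is closed for continuous or measurable densities, because the Hessian of the potential may be unbounded.

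**Parametric Optimal Transport and Model Reduction.** OT has mostly served as a tool for reducing other equations, see for instance [10, 18]. Bonnet-Weill, Ehrlacher and Nenna [3] reduce the OT problem itself, with marginals that are mixtures of fixed measures. They take the Kantorovich potentials as the main unknown and point out that any reduction rests on their regularity in the parameter. They prove that the cost is Lipschitz, that their model is well posed, and two a posteriori bounds. They do not determine how regular the potentials are, or how fast a reduced basis can converge. As far as we know, neither question has been answered for rough densities beyond the low orders above.

**Contributions of this work.** We consider the quadratic cost on $\mathbb T^d$, $d\ge2$. The target is a mixture of smooth positive densities. The source is a mixture of densities with jumps at most $\delta\le c_d$ (Definition 2.1).

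- (i) The source-side potential, the optimal map and the cost are of class $C^k$ in the parameter for $k\le c_d/\delta$. This even holds with respect to the source density in $L^\infty$ (Theorem 2.8). It can fail for $k\ge C_*/\delta$ (Corollary 4.5).
- (ii) For such $k$, an explicit model with $R$ snapshots has error $O(R^{-k/p})$. For continuous positive source densities, every $k$ is allowed (Theorem 3.1).
- (iii) For a uniform target and source densities within $\delta$ of $1$, the worst-case width satisfies, for all large $n$,
$$n^{-C_*(1+\frac1{p\delta})}\le\sup d_n\le n^{-c_d(1+\frac1{p\delta})}.$$
A single family satisfies the lower bound for infinitely many $n$. For continuous densities, every prescribed superalgebraic rate fails for some family (Theorem 4.8).

The upper bounds rest on a Schauder estimate for the linearized equation that loses only a factor $r^{-C_d\delta}$ when the density is mollified at scale $r$. The lower bounds rest on a singular point at which a loss of this size does occur. We do not treat large jumps, two rough marginals or general domains.

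**Outline.** Section 2 presents the high-fidelity problem and proves its regularity in the parameter. Section 3 builds the reduced-order model. Section 4 contains the lower bounds.

## 2 High-fidelity Optimal Transport Problem

### 2.1 Presentation of the problem

Let $f,g$ be probability densities on $\mathbb T^d$, bounded above and below by positive constants. The cost is $\frac12\operatorname{dist}(x,y)^2$. We use the following classical result [8, 11].

**(F1)** There is a unique periodic function $u$ of zero mean such that $\Phi=\frac12|x|^2+u$ is convex and $\nabla\Phi$ sends $f$ to $g$. It satisfies $|\nabla u|\le\sqrt d$ and, in the Alexandrov sense,
$$g(\nabla\Phi)\det D^2\Phi=f .$$
The modulus of continuity of $\nabla\Phi$ and the modulus of strict convexity of $\Phi$ depend only on $d$ and on the bounds on $f,g$. If $f,g$ are smooth, so is $u$, with estimates.

The Kantorovich potential is $-u$, and we simply call $u$ the potential. The optimal cost is $\frac12\int|\nabla u|^2f$.

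As in [3], we fix probability densities $f_1,\dots,f_{K_x}$ and $g_1,\dots,g_{K_y}$. The parameter set $\mathcal A$ is the product of the two simplices of weights, and has dimension $p=K_x+K_y-2\ge1$. For $\alpha=(\alpha^x,\alpha^y)\in\mathcal A$, let $u_\alpha$ and $I(\alpha)$ be the potential and the cost from $\sum_k\alpha^x_kf_k$ to $\sum_l\alpha^y_lg_l$. The Kolmogorov width is
$$d_n:=\inf_{\dim V\le n}\ \sup_{\alpha\in\mathcal A}\ \operatorname{dist}_{L^2}(u_\alpha,V).$$
The $g_l$ are always assumed $C^\infty$ and positive.

**Definition 2.1.** A measurable function $f$ has *jumps at most $\delta$* if there are $\Lambda,r_0>0$ such that $\Lambda^{-1}\le f\le\Lambda$ and $f(x)\le(1+\delta)f(y)$ whenever $|x-y|\le r_0$.

These inequalities are preserved by mixtures and by mollification. A continuous positive function has jumps at most $\delta$ for every $\delta>0$.

If all densities are even in each variable, $\nabla\Phi$ preserves the cube $[0,\frac12]^d$ and is the Euclidean optimal map there. Our results therefore also cover transport to the uniform measure on a cube. The examples of Section 4 have this symmetry.

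We also need three interior estimates. Let $\phi$ be convex on $B_1$, with $|\phi-\frac12|x|^2|\le c_d$ and $|\det D^2\phi-1|\le c_d$.

**(F2)** If $\det D^2\phi=1$, then $\|\phi-\frac12|x|^2\|_{C^3(B_{1/2})}\le C_d\|\phi-\frac12|x|^2\|_{L^2(B_1)}$. Indeed, Pogorelov's estimate and higher regularity [11] bound the interior derivatives of $\phi$. The difference then solves a linear uniformly elliptic equation with smooth coefficients.

**(F3)** One has $\|D^2\phi\|_{L^{4d^2}(B_{1/2})}\le C_d$. Moreover, $\|\phi\|_{C^{2,1/2}(B_{1/2})}$ is bounded in terms of $d$ and $\|\det D^2\phi\|_{C^{1/2}(B_1)}$ [4].

**(F4)** If $\phi$ is smooth and $\mathcal L_\phi e=0$ in $B_{1/2}$, then $\|e\|_{C^{c_d}(\bar B_{1/4})}\le C_d\|e\|_{L^\infty(B_{1/2})}$ [5].

### 2.2 Estimates on the linearized problem

We follow Caffarelli's rescaling scheme [4], used in [12] to obtain polynomial Schauder bounds and in [14] to obtain $C^{1,\beta}$ estimates for $\mathcal L_\phi$. What we need in addition is that each rescaling costs only a factor $1+C_d\delta$.

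A smooth convex function $\phi$ on $\bar B_1$ is called *$\epsilon$-flat* if $|\phi-\frac12|x|^2|\le\epsilon$ and $|\det D^2\phi-1|\le\delta$. The first lemma is standard.

**Lemma 2.2.** *Let $\phi$ be $\epsilon$-flat, with $\delta\le\epsilon\le c_d$. There are an affine function $l$ and a symmetric matrix $B$ with $\det B=1$ and $|\nabla l|+|B-\mathrm{Id}|\le C_d\epsilon$ such that, for $\rho\le1/16$, the function*
$$\phi^+(x):=\rho^{-2}(\phi-l)(\rho Bx)$$
*is $C_d(\rho\epsilon+\rho^{-2}\delta)$-flat. Moreover, $|\nabla\phi(x)-x|\le C_d\epsilon$ on $B_{1/2}$.*

*Proof.* Let $w$ be the convex solution of $\det D^2w=1$ in $B_1$ with $w=\phi$ on $\partial B_1$. Comparing $w$ with $\frac12|x|^2$, and $\phi$ with $(1\pm\delta)^{1/d}w$, gives $|w-\frac12|x|^2|\le\epsilon$ and $|w-\phi|\le C_d\delta$. Let $l$ be the tangent to $w$ at $0$ and let $B=D^2w(0)^{-1/2}$. The first claim follows from (F2) and Taylor's formula.

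Now fix $\rho$ with $C_d\rho\le1/2$, and let $\epsilon'$ be a large dimensional multiple of $\epsilon$. The class of $\epsilon'$-flat functions is then stable under $\phi\mapsto\phi^+$. The supremum $S$ of $|\nabla\phi(0)|$ over this class is finite by convexity. Since $\nabla\phi(0)=\nabla l+\rho B^{-1}\nabla\phi^+(0)$, we have $S\le C_d\epsilon'+2\rho S$, hence $S\le C_d\epsilon$. For $x\in B_{1/2}$, apply this bound to the $4\epsilon$-flat function $z\mapsto4\phi(x+z/2)-2|x|^2-2x\cdot z$. ∎

Next, we compare $\mathcal L_\phi$ with the Laplacian, with an error that is linear in $\epsilon$. The idea of combining (F3) with estimates for degenerate equations in divergence form comes from [16].

**Lemma 2.3.** *Let $\phi$ be $\epsilon$-flat, with $\delta\le\epsilon\le c_d$, and let $\Omega$ be $B_{1/2}$ or $B_{1/4}$. Let $v,\bar v$ be smooth on $\bar\Omega$, with $\Delta\bar v=0$. Then*
$$\|v-\bar v\|_{L^\infty(\Omega)}\le\|v-\bar v\|_{L^\infty(\partial\Omega)}+C_d\big(\|\mathcal L_\phi v\|_\infty+\epsilon\|D^2\bar v\|_\infty\big).$$

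*Proof.* Set $\xi=\phi-\frac12|x|^2$ and $W=1+|D^2\phi|$. Integrate $\partial_t\partial_s\det(\mathrm{Id}+tD^2\xi+sD^2\bar v)$, taken at $s=0$, over $t\in[0,1]$. This gives
$$\mathcal L_\phi\bar v-\Delta\bar v=\operatorname{div}\int_0^1\partial_s|_{s=0}\operatorname{cof}(\mathrm{Id}+tD^2\xi+sD^2\bar v)\,\nabla\xi\,dt .$$
By Lemma 2.2, $|\nabla\xi|\le C_d\epsilon$. Integration in $x_1$ also writes $\mathcal L_\phi v$ as the divergence of a field bounded by $\|\mathcal L_\phi v\|_\infty$. Hence $z=v-\bar v$ solves
$$\mathcal L_\phi z=\operatorname{div}V,\qquad|V|\le aW^{d-2},\qquad a:=C_d\big(\|\mathcal L_\phi v\|_\infty+\epsilon\|D^2\bar v\|_\infty\big).$$

For $t\ge\max_{\partial\Omega}z$, let $E_t=\{z>t\}$. We test the equation with $(z-t)_+$ and use $\operatorname{cof}D^2\phi\ge(2W)^{-1}\mathrm{Id}$. This gives $\int_{E_t}|\nabla z|^2/W\le4\int_{E_t}|V|^2W$. By the Cauchy–Schwarz inequality and (F3),
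$$\int_{E_t}|\nabla z|\le2a\int_{E_t}W^{2d}\le C_d\,a\,|E_t|^{1-\frac1{2d}} .$$
The Sobolev inequality in $W^{1,1}_0$ then yields $(t'-t)|E_{t'}|^{1-1/d}\le C_da|E_t|^{1-1/(2d)}$ for $t'>t$. Stampacchia's iteration gives $z\le\max_{\partial\Omega}z+C_da$. The same argument applies to $-z$. ∎

For $v$ on $\bar B_1$, we set $v^+(x)=\rho^{-2}v(\rho Bx)$, so that $\mathcal L_{\phi^+}v^+(x)=(\mathcal L_\phi v)(\rho Bx)$. We also set
$$N(v):=\inf_q\big(|D^2q|+M\|v-q\|_{L^\infty(B_1)}\big),$$
where $q$ ranges over harmonic polynomials of degree at most two.

**Lemma 2.4.** *There are $\rho$ and $M\ge1$, depending only on $d$, with the following property. If $\phi$ is $\epsilon$-flat with $\delta\le\epsilon\le c_d$, then $\phi^+$ is $(\epsilon/2+C_d\delta)$-flat, and every smooth $v$ satisfies*
$$N(v^+)\le(1+C_d\epsilon)N(v)+C_d\|\mathcal L_\phi v\|_\infty .$$

*Proof.* Fix $q$, and set $a=|D^2q|$, $b=\|v-q\|_\infty$ and $h=\|\mathcal L_\phi v\|_\infty$. Let $\tilde q$ solve $\mathcal L_\phi\tilde q=\mathcal L_\phi v$ in $B_{1/2}$, with $\tilde q=q$ on the boundary. By Lemma 2.3, $|\tilde q-q|\le C_d(\epsilon a+h)$. The function $e=v-\tilde q$ solves $\mathcal L_\phi e=0$, so $|e|\le b$ by the maximum principle.

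Let $\eta>0$. By (F4), we can mollify $e|_{\partial B_{1/4}}$ with error at most $\eta b$, in such a way that its harmonic extension $\bar e$ satisfies $|\bar e|\le b$ and $|D^2\bar e|\le C_\eta b$. Lemma 2.3 gives $|e-\bar e|\le(\eta+C_\eta\epsilon)b$ on $B_{1/4}$.

Let $q_1$ be the second-order Taylor polynomial of $\bar e$ at $0$. It is harmonic, $|D^2q_1|\le C_db$, and on $B_{2\rho}$
$$|v-q-q_1|\le C_d(\epsilon a+h)+(\eta+C_\eta\epsilon+C_d\rho^3)b .$$
The Laplacian of $(q+q_1)^+$ is at most $C_d\epsilon(a+b)$ in absolute value. Subtracting a multiple of $|x|^2$, we get a harmonic polynomial for which the quantities associated with $v^+$ satisfy
$$a^+\le(1+C_d\epsilon)a+C_db,\qquad b^+\le C_d\rho^{-2}(\epsilon a+h)+\big(C_d\rho+\rho^{-2}(\eta+C_\eta\epsilon)\big)b .$$

We choose $\rho$, then $\eta$, then the upper bound on $\epsilon$, so that the last coefficient of $b$ is at most $1/2$. We also take $\rho$ small enough for Lemma 2.2 to give the stated flatness. It remains to take $M$ at least twice the coefficient of $b$ in the bound on $a^+$. ∎

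We now iterate these two steps.

**Proposition 2.5.** *Let $\Phi=\frac12|x|^2+u$ be smooth and convex, with $u$ periodic of zero mean. Suppose that $F=\det D^2\Phi$ has jumps at most $\delta\le c_d$. Then, for every smooth periodic $v$ and every $r\in(0,1]$,*
$$\|u\|_{C^{1,1/2}}\le C,\qquad\|v\|_{C^{1,1/2}}\le C\big(\|v\|_\infty+\|\mathcal L_\Phi v\|_\infty\big),\tag{1}$$
$$\|D^2\Phi\|_{(r)}\le Cr^{-C_d\delta},\qquad\|D^2v\|_{(r)}\le Cr^{-C_d\delta}\big(\|v\|_\infty+\|\mathcal L_\Phi v\|_{(r)}\big).\tag{2}$$
*Here $C$ depends only on $d,\delta,\Lambda,r_0$ and, in (2), on an upper bound for $\|F\|_{(r)}$.*

*Proof.* Fix $x_0$. By (F1), a section of $\Phi$ at $x_0$ of controlled height lies in $x_0+B_{r_0}$ and contains $x_0+B_c$. On this section, $|F/F(x_0)-1|\le\delta$. We normalize the section by John's lemma. We normalize $\Phi$ so that it vanishes on the boundary and has Hessian determinant $F/F(x_0)$.

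The resulting function is within $C_d\delta$ of the solution $w$ of $\det D^2w=1$ with zero boundary values. By Alexandrov's estimate, its minimum point is at distance at least $c_d$ from the boundary. Near that point, $w$ has a $C^3$ bound depending only on $d$ [11]. Rescaling there by a factor $\rho'$, as in Lemma 2.2, gives a $C_d(\rho'+\delta/\rho'^2)$-flat function.

For $\rho'$ and then $\delta$ small, Lemma 2.4 applies. After a number of steps depending only on $d$ and $\delta$, the flatness is $C_d\delta$, and it stays so. We thus obtain $C_d\delta$-flat functions $\phi_j$ and rescalings $v_j$ of $v$,
$$\phi_j(x)=a\rho^{-2j}(\Phi-l_j)(x_0+\rho^jA_jx),\qquad v_j(x)=a\rho^{-2j}v(x_0+\rho^jA_jx),\qquad j\ge0.$$
Here $l_j$ is affine, $C^{-1}\le a\le C$, and $\mathcal L_{\phi_j}v_j(x)=(\mathcal L_\Phi v)(x_0+\rho^jA_jx)/F(x_0)$. By Lemmas 2.2 and 2.4, there is $\theta=C_d\delta\le1/5$ such that
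$$|A_j|+|A_j^{-1}|\le C\rho^{-j\theta},\qquad N(v_j)\le C\rho^{-j\theta}\big(\|v\|_\infty+\|\mathcal L_\Phi v\|_\infty\big).$$

On the ball of radius $c\rho^{j(1+\theta)}$ about $x_0$, the function $\Phi$ is therefore within $C\rho^{2j}$ of an affine function. On the same ball, $v$ is within $C\rho^{j(2-\theta)}(\|v\|_\infty+\|\mathcal L_\Phi v\|_\infty)$ of an affine function. Since $(2-\theta)/(1+\theta)\ge3/2$, Campanato's criterion gives (1).

For (2), let $j$ be the first index with $\rho^{j(1-\theta)}\le r$. Then $|\rho^jA_j|\le Cr$, so $\det D^2\phi_j$ is bounded in $C^{1/2}$. By (F3) and the linear Schauder estimate,
$$\|D^2\phi_j\|_{C^{1/2}(B_{1/2})}\le C,\qquad\|D^2v_j\|_{C^{1/2}(B_{1/4})}\le C\rho^{-j\theta}\big(\|v\|_\infty+\|\mathcal L_\Phi v\|_{(r)}\big).$$
Returning to the original variables multiplies Hessians by at most $C\rho^{-2j\theta}$. Hölder quotients acquire a further factor $C\rho^{-j(1+\theta)/2}\le Cr^{-1/2}\rho^{-j\theta}$. For points at distance more than $c\rho^{j(1+\theta)}$ from each other, the same bound follows from the supremum bound, since $x_0$ is arbitrary. Finally, $\rho^{-4j\theta}\le Cr^{-5\theta}$. ∎

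### 2.3 Regularity of the potentials with respect to the parameter $\alpha$

Fix a probability density $f_*$ with jumps at most $\delta\le c_d$, and target weights $\beta_*$. Consider the affine space of pairs $z=(f,\beta)\in L^\infty\times\mathbb R^{K_y}$ with $\int f=\sum_l\beta_l=1$. Let $\mathcal O$ be a ball about $(f_*,\beta_*)$ in this space. We take it so small that, on $\mathcal O$, $f$ has jumps at most $2\delta$ with uniform constants and $g_\beta=\sum_l\beta_lg_l$ is uniformly positive.

Let $U(z)$ be the potential from $f$ to $g_\beta$. Let $U_r(z)$ be the potential from $f*\eta_r$ to $g_\beta$, where $\eta_r$ is a standard mollifier at scale $r$. In this subsection, constants may depend on $d,\delta,\Lambda,r_0$ and the $g_l$, but not on $r$ or $z$.

**Lemma 2.6.** *The map $U_r:\mathcal O\to C^1(\mathbb T^d)$ is $C^\infty$. It satisfies $\|U_r(z)\|_{C^{1,1/2}}\le C$ and, for every $j\ge1$, $\|D^jU_r\|\le C(j)\,r^{-C_d\delta j}$.*

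*Proof.* Let $\Phi=\frac12|x|^2+U_r(z)$ and $g=g_\beta$. By (F1), $g(\nabla\Phi)$ has a uniform modulus of continuity. Thus $F=(f*\eta_r)/g(\nabla\Phi)$ has jumps at most $3\delta$, with uniform constants. By (1), $\nabla U_r(z)$ is bounded in $C^{1/2}$. Hence $\|F\|_{(r)}\le C$, and (2) applies.

The potential is a zero of
$$\mathcal G(u,z)=g_\beta(x+\nabla u)\det(\mathrm{Id}+D^2u)-f*\eta_r .$$
Here $u$ ranges over zero-mean $C^{2,1/2}$ functions, with norm $\|D^2u\|_{(r)}$. Near the solution, $\mathcal G$ is a smooth map into zero-mean $C^{1/2}$ functions, with norm $\|\cdot\|_{(r)}$. Its derivative in $u$ is
$$\mathcal Pv=\operatorname{div}\big(g(\nabla\Phi)\operatorname{cof}(D^2\Phi)\nabla v\big)=g(\nabla\Phi)\,\mathcal L_\Phi v+F\,\nabla g(\nabla\Phi)\cdot\nabla v ,$$
which is an isomorphism by Schauder theory.

Let us bound its inverse. Take $v$ smooth with zero mean. Since $\int\Delta\Phi=d$ and $\operatorname{cof}D^2\Phi\ge(F/\Delta\Phi)\mathrm{Id}$,
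$$\|\nabla v\|_{L^1}^2\le d\int\frac{|\nabla v|^2}{\Delta\Phi}\le-C\int v\,\mathcal Pv\le C\|\mathcal Pv\|_\infty\|\nabla v\|_{L^1}.$$
On the other hand, (1) gives $\|v\|_{C^{1,1/2}}\le C(\|\mathcal Pv\|_\infty+\|v\|_{C^1})$. Interpolating $C^1$ between $C^{1,1/2}$ and $W^{1,1}$, we get $\|v\|_{C^{1,1/2}}\le C\|\mathcal Pv\|_\infty$. Then (2) yields
$$\|D^2v\|_{(r)}\le Cr^{-C_d\delta}\|\mathcal Pv\|_{(r)} .$$
This extends to $v\in C^{2,1/2}$ by mollifying $\mathcal Pv$.

The zeros of $\mathcal G$ given by the implicit function theorem satisfy $\mathrm{Id}+D^2u>0$, so they coincide with $U_r$. Thus $U_r$ is smooth. For a suitable $Q=r^{-C_d\delta}$, independent of $j$, we have $\|\mathcal P^{-1}\|\,\|D^j\mathcal G\|\le C(j)Q$ at the solution for all $j\ge1$. Indeed, each $D^j\mathcal G$ has degree at most $d$ in $D^2\Phi$.

We claim that $\|D^jU_r\|\le C(j)Q^{2j-1}$. This is clear for $j=1$. For $j\ge2$, differentiate $\mathcal G(U_r(z),z)=0$ $j$ times. Apart from $\mathcal PD^jU_r$, each term applies some $D^i\mathcal G$, with $i\ge2$, to $i$ derivatives of $(U_r(z),z)$ whose orders sum to $j$. By induction, it contributes at most $C(j)Q^{1+2j-i}$. ∎

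The error due to mollification is controlled by a classical duality argument.

**Lemma 2.7.** *On $\mathcal O$, one has $\|U_r-U\|_{C^1}\le Cr^{b}$ with $b=1/(2d+3)$.*

*Proof.* Write $u=U(z)$ and $u_r=U_r(z)$, and let $\Phi,\Phi_r$ be the associated convex functions. Set $H(x,y)=\Phi(x)+\Phi^*(y)-x\cdot y\ge0$, and define $H_r$ likewise. Both maps have the same target, so
$$\int H_r(x,\nabla\Phi)\,f+\int H(x,\nabla\Phi_r)\,(f*\eta_r)=\int(u_r-u)(f-f*\eta_r)\le Cr .$$
The $C^{1,1/2}$ bound on $u_r$ gives $H_r(x,\nabla\Phi(x))\ge c|\nabla u(x)-\nabla u_r(x)|^3$. Hence $\|\nabla u-\nabla u_r\|_{L^3}^3\le Cr$. In particular, $u$ inherits the $C^{1,1/2}$ bound. Interpolation gives $\|\nabla u-\nabla u_r\|_\infty^{2d+3}\le Cr$. ∎

We can now combine the two lemmas.

**Theorem 2.8.** *Let $f_*$ have jumps at most $\delta\le c_d$, and let $k\le c_d/\delta$ be an integer. Then $U$ is of class $C^k$ near $(f_*,\beta_*)$, for the $L^\infty$ norm on $f$ and with values in $C^1(\mathbb T^d)$. Its derivatives are bounded in terms of $d,\delta,\Lambda,r_0$ and the $g_l$.*

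*In particular, if all the source densities have jumps at most $\delta$, then $\alpha\mapsto u_\alpha\in C^1(\mathbb T^d)$ and $\alpha\mapsto I(\alpha)$ are $C^k$ on a neighborhood of $\mathcal A$ in its affine hull. If they are all continuous and positive, both maps are $C^\infty$.*

*Proof.* For dyadic $r$, set $W_r=U_{r/2}-U_r$. On $\mathcal O$, we have $\|W_r\|\le Cr^b$ and $\|D^{2k}W_r\|\le Cr^{-2C_d\delta k}$. We apply the Landau–Kolmogorov inequality along lines, and then polarization. On the concentric ball of half the radius, this gives
$$\|D^jW_r\|\le Cr^{b/2-C_d\delta k},\qquad j\le k .$$
If $C_d\delta k<b/2$, the series $U=U_1+\sum_rW_r$ converges in $C^k$.

The statements on $\alpha$ follow, since mixtures have jumps at most $\delta$ and the cost is $\frac12\int|\nabla u|^2f$. For continuous densities, $\delta$ can be taken arbitrarily small. ∎

## 3 Reduced-order model for the potentials and the cost

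We turn this regularity into a reduced-order model by local interpolation. Fix $k$, set $q=k+K_x+K_y$, and let $N\ge q$. The training set consists of the points $\alpha_1,\dots,\alpha_R$ of $\mathcal A$ with coordinates in $N^{-1}\mathbb Z$, so $R\le(N+1)^p$. In the offline phase, we compute $u_{\alpha_i}$ and $I(\alpha_i)$.

In the online phase, given $\alpha$, we choose an integer vector $0\le m\le N\alpha^x$ whose coordinates sum to $N-q$. The weights that are at least $m/N$ componentwise form a simplex of side $q/N$ containing $\alpha^x$. Its grid points are the Lagrange nodes of degree $q$. We do the same for $\alpha^y$. Let $\lambda_i(\alpha)$ be the tensor-product Lagrange weights, set to zero at all other training points. The reduced solutions are
$$\widehat u_\alpha=\sum_i\lambda_i(\alpha)u_{\alpha_i},\qquad\widehat I(\alpha)=\sum_i\lambda_i(\alpha)I(\alpha_i).$$
The number of nonzero weights and the sum $\sum_i|\lambda_i|$ are bounded in terms of $k$ and $p$. The online cost of $\widehat I$ is thus independent of $R$ and of any spatial mesh. Discretization errors in the snapshots are amplified by a bounded factor only.

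**Theorem 3.1.** *Suppose that the source densities have jumps at most $\delta\le c_d$, and let $1\le k\le c_d/\delta$. Then*
$$\sup_{\alpha\in\mathcal A}\big(\|u_\alpha-\widehat u_\alpha\|_{C^1}+|I(\alpha)-\widehat I(\alpha)|\big)\le CR^{-k/p},\qquad d_n\le Cn^{-c_d(1+\frac1{p\delta})},$$
*where $C$ depends on $d,p,\delta,\Lambda,r_0$ and the $g_l$. For continuous positive source densities, the first bound holds for every $k$, and $d_n$ decays faster than every power of $n$.*

*Proof.* The weights reproduce polynomials of degree less than $k$, and use only nodes at distance $O(1/N)$ from $\alpha$. Taylor's formula and Theorem 2.8 give an error $CN^{-k}$. It follows that $d_n\le Cn^{-k/p}$. The potentials are uniformly Lipschitz, so we also have $d_n\le Cn^{-1/d}$. We take $k=\lfloor c_d/\delta\rfloor$ and keep the better bound. ∎

**Remark 3.2.** Signed weights are essential here. With the Gram–Schmidt dual spaces of [3], the reduced value there is $\sum_i\lambda_iI(\alpha_i)$, for nonnegative weights that reproduce the marginals. If $I$ is strongly convex, the error is at least $c\min_i|\alpha-\alpha_i|^2$. Its maximum over $\mathcal A$ is then at least $cR^{-2/p}$, however smooth the data are.

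## 4 Lower bounds for all reduced bases

In this section the target is uniform, so $K_x=p+1$. It suffices to work in dimension two: densities that do not depend on $x_3,\dots,x_d$ give the same potentials and the same widths. We fix $\delta\le c_*$. Constants $c,C$ may depend on $\delta$ and $p$.

### 4.1 A family with limited smoothness

For densities uniformly close to $1$, the potentials belong to $C^1\cap W^{2,2}$ [4]. We will compare them using the following lemma.

**Lemma 4.1.** *(a) Let $\Phi,\Phi'$ be convex and differ from $\frac12|x|^2$ by $C^1\cap W^{2,2}$ functions on the same square torus. Let $f,f'$ be their Hessian determinants, with $f'\ge1/2$, and let $z=\Phi-\Phi'$. For every measurable subset $E$ of the torus,*
$$\mathcal E:=\int\operatorname{cof}(D^2\Phi')\nabla z\cdot\nabla z\le2\int z(f'-f),\qquad\Big(\int_E|\nabla z|\Big)^2\le2\mathcal E\int_E\Delta\Phi' .$$
*(b) Let $\phi,\phi'$ be convex on $B_2$, with $|\nabla\phi'|\le C$ and $\|\nabla(\phi-\phi')\|_{L^1(B_2)}\le\omega\le C$. Then $\operatorname{osc}_{B_1}(\phi-\phi')\le C\sqrt\omega$.*

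*Proof.* In dimension two, $f-f'=\frac12\operatorname{div}(\operatorname{cof}(D^2\Phi+D^2\Phi')\nabla z)$. Testing with $z$ gives the first inequality of (a). The second follows from $\operatorname{cof}D^2\Phi'\ge(f'/\Delta\Phi')\mathrm{Id}$ and the Cauchy–Schwarz inequality.

In (b), convexity makes $z=\phi-\phi'$ uniformly Lipschitz on $B_1$. After subtracting a constant, the Poincaré–Sobolev inequality gives $\|z\|_{L^2(B_1)}\le C\omega$. The Lipschitz bound then gives $\|z\|_{L^\infty(B_1)}^4\le C\omega^2$. ∎

On $\mathbb T^2$, part (a) implies in particular that
$$\|u-u'\|_{L^2}^2\le C_*\|f-f'\|_{L^1}.\tag{3}$$

We now build a point at which small perturbations are amplified as one zooms in. Let $\vartheta$ be the polar angle, and set $w=-|x|^2\cos4\vartheta$. The Hessian of $w$ is bounded.

**Lemma 4.2.** *For small $\kappa>0$, there are $\gamma=6\kappa+O(\kappa^2)$ and a smooth even function $\Theta$, with $\Theta(\vartheta+\frac\pi2)=-\Theta(\vartheta)$ and $\Theta=\cos2\vartheta+O(\kappa)$ in $C^2$, such that*
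$$\operatorname{cof}(\mathrm{Id}+\kappa D^2w):D^2\big(|x|^{2-\gamma}\Theta(\vartheta)\big)=0\qquad\text{for }x\ne0.$$

*Proof.* The left-hand side is $|x|^{-\gamma}\mathcal T_{\kappa,\gamma}\Theta$, where $\mathcal T_{\kappa,\gamma}$ is a second-order differential operator that preserves the stated symmetries. We have $\mathcal T_{0,\gamma}\Theta=\Theta''+(2-\gamma)^2\Theta$. In this symmetry class, the kernel of $\mathcal T_{0,0}:C^2\to C^0$ is spanned by $\cos2\vartheta$, and its range is the orthogonal complement of that function. At $\kappa=\gamma=0$,
$$\partial_\gamma\mathcal T\cos2\vartheta=-4\cos2\vartheta,\qquad\partial_\kappa\mathcal T\cos2\vartheta=2(w_{22}-w_{11})=24\cos2\vartheta+8\cos6\vartheta .$$
The implicit function theorem applies to $(\gamma,\Theta)$, with $\Theta-\cos2\vartheta$ orthogonal to $\cos2\vartheta$. Projecting on $\cos2\vartheta$ gives $\gamma'(0)=6$. ∎

Fix a smooth radial cutoff $\chi$, equal to $1$ on $B_{1/4}$ and supported in $B_{1/3}$. With $\kappa=c_*\delta$, set
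$$\phi_0=\tfrac12|x|^2+\kappa\chi w,\qquad v=\kappa\chi|x|^{2-\gamma}\Theta,\qquad h_t=\det D^2\phi_0-1+t\,\mathcal L_{\phi_0}v .$$
By Lemma 4.2, $\mathcal L_{\phi_0}v$ vanishes on $B_{1/4}$. For $|t|\le2$, the function $h_t$ is therefore supported in $B_{1/3}$, has zero integral, and satisfies $|h_t|\le\delta$. We also have $c_*\delta\le\gamma\le1/4$.

For small $\ell$, let $u_t$ be the potential of the density $1+h_t(x/\ell)$ on $\mathbb T^2$, and set $\phi_t(x)=\frac12|x|^2+\ell^{-2}u_t(\ell x)$. At $t=0$, this agrees with the function $\phi_0$ above on the fundamental square, up to a constant. For $r<1/4$, we observe $\phi_t$ at scale $r$ through
$$a(t):=r^{-2}\big(\phi_t(re_1)-\phi_t(0)\big).$$

**Lemma 4.3.** *For $|t|,|t'|\le2$, with constants independent of $r$ and $\ell$:*

1. *$a(t)\ge0$ and $\min(a(t),a(-t))\le2$;*
2. *$|\nabla\phi_t|\le C$ on $B_3$, $\int_{B_2}\Delta\phi_t\le C$, and $|a(t)-a(t')|\le Cr^{-2}|t-t'|^{1/2}$;*
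3. *$|a(t)-a(0)-\kappa\Theta(0)r^{-\gamma}t|\le Cr^{-2}|t|^{4/3}$ for $|t|\le c$;*
4. *$\|u_t\|_{C^2(\mathbb T^2\setminus B_{1/4})}\le C\ell^3$.*

*Proof.* 1. By uniqueness, $\phi_t$ is even in each variable and $\phi_{-t}(x_1,x_2)=\phi_t(x_2,x_1)$. In particular $a\ge0$. Let $m=\min(a(t),a(-t))$. By evenness and convexity, $r^{-2}(\phi_t(rx)-\phi_t(0))\ge m$ on the boundary of $[-1,1]^2$. The image of this square under the gradient therefore contains $\{|y_1|+|y_2|<m\}$. The Hessian determinant is at most $2$, so $2m^2\le8$.

2. We apply Lemma 4.1(a) on the torus of side $1/\ell$, with $\Phi'=\frac12|x|^2$. Since $h_t$ has zero integral, the Poincaré inequality on $B_1$ gives
$$\|\nabla\phi_t-x\|_{L^2}\le C.\tag{4}$$
The first two bounds follow by convexity. For $z=\phi_t-\phi_{t'}$, the same lemma gives
$$\Big(\int_{B_2}|\nabla z|\Big)^2\le C\Big|\int z(h_t-h_{t'})\Big|\le C|t-t'|\int_{B_2}|\nabla z| .$$
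We conclude with Lemma 4.1(b).

3. Set $\tilde v=(1-\chi(x/t^2))v$ and $\phi'=\phi_0+t\tilde v$, with $\tilde v$ extended periodically. Since $|tD^2\tilde v|\le C|t|^{1/2}$, the function $\phi'$ is uniformly convex for small $t$. Moreover,
$$\det D^2\phi'-1-h_t=\operatorname{div}\Big(t\operatorname{cof}(D^2\phi_0)\nabla(\tilde v-v)+\tfrac{t^2}2\operatorname{cof}(D^2\tilde v)\nabla\tilde v\Big).$$
The field on the right is supported in $B_1$. It is bounded by $Ct^2$, because $|\nabla(\tilde v-v)|\le C|t|^{2-2\gamma}$ and $|D^2\tilde v||\nabla\tilde v|\le C|x|^{1-2\gamma}$. By Lemma 4.1(a), $z=\phi_t-\phi'$ satisfies $\|\nabla z\|_{L^2}\le Ct^2$. As $\nabla z$ is bounded on $B_1$, we get $\|\nabla z\|_{L^3(B_1)}\le C|t|^{4/3}$. The claim follows from Morrey's inequality and the bound $|t(\tilde v-v)|\le Ct^2$.

4. By (4), $\|u_t\|_{H^1}\le C\ell^2$. Since $u_t$ is uniformly Lipschitz, it is uniformly small. Applying (F2) on balls of fixed radius gives $\|u_t\|_{C^2}\le C\ell^2$ outside $B_{1/16}$.

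For $x\notin B_{1/8}$, we represent $u_t(x)$ with the Green function of $\mathbb T^2$, using $\Delta u_t=h_t(\cdot/\ell)-\det D^2u_t$. We split the Green function into a part supported in $x+B_{1/16}$ and a smooth part $G$. The first part contributes $O(\ell^4)$. For the second, $\int G\,h_t(\cdot/\ell)=O(\ell^3)$ because $h_t$ has zero integral, and
$$\int G\det D^2u_t=-\frac12\int\operatorname{cof}(D^2G)\nabla u_t\cdot\nabla u_t=O(\ell^4).$$
Thus $|u_t|\le C\ell^3$ outside $B_{1/8}$, and (F2) gives the claim. ∎

The function $a$ is very steep at $0$, yet it is bounded on half of every symmetric interval. This forces it to contain a high frequency. Fix a smooth function $0\le\zeta\le1$, supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$.

**Proposition 4.4.** *For all sufficiently small $r$, uniformly in $\ell$, there is $\xi$ with*
$$|\xi|\ge r^{-\gamma/4}\qquad\text{and}\qquad\Big|\int\zeta(t)a(t)e^{-i\xi t}\,dt\Big|\ge r^{22}.$$

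*Proof.* Suppose not. Let $S_\Xi$ be a smooth frequency cutoff, equal to $1$ on $[-\Xi,\Xi]$ and supported in $[-2\Xi,2\Xi]$. By Lemma 4.3, $\|\zeta a\|_{C^{1/2}}\le Cr^{-2}$. Thus $S_{r^{-16}}(\zeta a)$ is uniformly within $Cr^6$ of $\zeta a$. By our assumption, it is also within $Cr^{-16}r^{22}$ of $\tilde a:=S_{r^{-\gamma/4}}(\zeta a)$.

Let $\tau=r^{\gamma/2}$ and $k=\lceil32/\gamma\rceil$. Bernstein's inequality gives $|\tilde a^{(k)}|\le Cr^{-2-k\gamma/4}$. The Taylor polynomial $P$ of $\tilde a$ at $0$, of degree $k-1$, therefore satisfies $|a-P|\le Cr^6$ on $[-\tau,\tau]$.

By item 1 of Lemma 4.3, $|P|\le3$ on at least half of this interval. The Remez and Markov inequalities give $|P'|\le C/\tau$ on the whole interval. Hence
$$|a(r^6)-a(0)|\le Cr^{6-\gamma/2}.$$
But item 3 gives $|a(r^6)-a(0)|\ge\frac\kappa2r^{6-\gamma}-Cr^6$. This is a contradiction for small $r$. ∎

**Corollary 4.5.** *For $\delta\le c_*$, there are two densities within $\delta$ of $1$ such that, along their mixtures, the potential is not of class $C^k$ with values in $C^0$ for any $k\ge C_*/\delta$.*

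*Proof.* Fix $\ell$ and take the densities $1+h_{\pm2}(x/\ell)$. If $t\mapsto u_t$ is $C^k$, the integral in Proposition 4.4 is at most $Cr^{-2}|\xi|^{-k}$, with $C$ independent of $r$. Letting $r\to0$ gives $k\le96/\gamma$. ∎

### 4.2 From limited smoothness to Kolmogorov widths

Limited smoothness does not by itself prevent small widths. We therefore insert many copies of the singular point, each driven by a different affine function of $\alpha$.

We identify $\mathcal A$ with $\{\alpha\in\mathbb R_+^p:\sum_k\alpha_k\le1\}$ and denote its barycenter by $\alpha^0$. Given $n$, set
$$M=\lceil(4n+4)^{1/p}\rceil,\qquad r=M^{-8/\gamma}.$$
Let $\mathcal S_n$ be the set of affine functions $t(\alpha)=\sigma\cdot(\alpha-\alpha^0)+b$, where $\sigma\in\{\frac1M,\frac2M,\dots,1\}^p$ and $b\in[-1,1]\cap r^{74}\mathbb Z$. They take values in $[-2,2]$, and $\#\mathcal S_n\le Cnr^{-74}$.

**Lemma 4.6.** *For large $n$, uniformly in $\ell$, the following holds. For every space $Z\subset C(\mathcal A)$ of dimension at most $n+1$, there is $t\in\mathcal S_n$ with $\operatorname{dist}_\infty(a\circ t,Z)\ge r^{35}$.*

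*Proof.* Take $\xi$ from Proposition 4.4, so that $|\xi|\ge M^2$. Writing $y=\sigma\cdot(\alpha-\alpha^0)$, define
$$G_\sigma(\alpha):=\int a(y+b)\zeta(b)e^{-i\xi b}\,db=e^{i\xi y}A(y),\qquad A(y):=\int a(t)\zeta(t-y)e^{-i\xi t}\,dt .$$
We have $|A(0)|\ge r^{22}$ and $|A^{(j)}|\le C(j)r^{-2}$ for every $j$.

We work in $L^2$ of a fixed smooth probability density, compactly supported inside $\mathcal A$ and positive at $\alpha^0$. Since $|A(y)|\ge r^{22}/2$ for $|y|\le cr^{24}$, we have $\|G_\sigma\|\ge cr^{34}$. For $\sigma\ne\sigma'$, we have $|\xi(\sigma-\sigma')|\ge M$. Repeated integration by parts then gives $|\langle G_\sigma,G_{\sigma'}\rangle|\le C(j)r^{-4}M^{-j}$ for every $j$.

For large $n$, the Gram matrix of the $M^p$ normalized functions $G_\sigma/\|G_\sigma\|$ is thus at most $2\,\mathrm{Id}$. The squared norms of their projections on the complexification of $Z$ sum to at most $2(n+1)\le M^p/2$. Some $G_\sigma$ is therefore at distance at least $cr^{34}$ from that space.

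Distance to a subspace is a seminorm, so the same holds for $\alpha\mapsto a(y+b)$ for some $b\in[-1,1]$. Moving $b$ to the grid changes this function by at most $Cr^{-2}r^{37}$. ∎

Call a family $(f_\alpha)_{\alpha\in\mathcal A}$ of probability densities on $\mathbb T^2$ *admissible* if it is affine in $\alpha$ and its members are smooth, within $c_*$ of $1$, equal to $1$ near the origin, and invariant under the eight symmetries of the square. Such a family consists of the mixtures of $p+1$ densities.

**Proposition 4.7.** *Let $(f^0_\alpha)$ be admissible. For every large $n$, there is an admissible family $(f_\alpha)$ with*
$$d_n\ge n^{-C_*(1+\frac1{p\delta})}.$$
*It differs from $(f^0_\alpha)$ by at most $\delta$, and only in a disc $B_\varrho$ whose radius tends to $0$ as $n\to\infty$.*

*Proof.* In this proof, $c$ and $C$ may also depend on $(f^0_\alpha)$. Set
$$m=8\,\#\mathcal S_n,\qquad\omega=r^{76},\qquad\ell=\omega/m,\qquad\varrho=\ell^2,\qquad s=c_*\varrho/m .$$
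For each $t\in\mathcal S_n$, we place a disc of radius $s$ in $B_\varrho\cap\{0<x_2<x_1\}$, these discs being disjoint. We copy them by the symmetries of the square, replacing $t$ by $-t$ when the axes are exchanged. This gives centers $z_1,\dots,z_m$ and affine functions $t_1,\dots,t_m$. Define
$$f_\alpha(x)=f^0_\alpha(x)+\sum_{i=1}^mh_{t_i(\alpha)}\Big(\frac{x-z_i}{s\ell}\Big).$$
Except for smoothness, this family is admissible. Let $u_\alpha$ and $u^0_\alpha$ be the potentials of $f_\alpha$ and $f^0_\alpha$.

*Step 1: the copies barely interact.* By symmetry, the odd derivatives of $u^0_\alpha$ vanish at $0$, and its Hessian there is scalar. This Hessian is zero because $f^0_\alpha(0)=1$. Thus $|D^j(u^0_\alpha-u^0_\alpha(0))|\le C|x|^{4-j}$ for $j\le2$. Consider
$$u'(x)=\Big(1-\chi\Big(\frac x{4\varrho}\Big)\Big)\big(u^0_\alpha(x)-u^0_\alpha(0)\big)+\sum_is^2\,(\chi u_{t_i(\alpha)})\Big(\frac{x-z_i}s\Big).$$
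The terms have disjoint supports. On the transition annulus of the first cutoff, $|D^2u'|\le C\varrho^2$. On the $m$ other transition annuli, $|D^2u'|\le C\ell^3$ by item 4 of Lemma 4.3. Hence $\Phi'=\frac12|x|^2+u'$ is convex, and uniformly convex on the annuli.

The error $\det D^2\Phi'-f_\alpha$ is supported in these annuli and obeys the same bounds. It has zero integral on each small annulus, because $\chi u_t$ is compactly supported and $\int h_t=0$. By conservation of total mass, it also has zero integral on the large one. Lemma 4.1(a) and the Poincaré inequality on each annulus give
$$\mathcal E^{1/2}\le C\big(\varrho^4+\sqrt m\,s^2\ell^3\big)\le C(s\ell)^2\omega .$$

Now we rescale about $z_i$, dividing lengths by $s\ell$ and potentials by $(s\ell)^2$. Up to an affine function, $\Phi'$ becomes $\phi_{t_i(\alpha)}$ on $B_2$, and the energy becomes at most $C\omega^2$. By Lemma 4.1 and item 2 of Lemma 4.3,
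$$\Big|\frac12+\frac{u_\alpha(z_i+s\ell re_1)-u_\alpha(z_i)}{(s\ell r)^2}-a(t_i(\alpha))\Big|\le Cr^{-2}\sqrt\omega=Cr^{36}.\tag{5}$$

*Step 2: the width.* Suppose that all the $u_\alpha$ are within $e$ of an $n$-dimensional subspace of $L^2$, with $e$ small. Let $Z\subset C(\mathcal A)$ be spanned by the constants and by the $n$ coordinates of the orthogonal projection of $u_\alpha$. The potentials are uniformly Lipschitz. Averaging over discs of radius $\sqrt e$ shows that, for every $x$, the function $\alpha\mapsto u_\alpha(x)$ is uniformly within $C\sqrt e$ of $Z$.

By (5) and Lemma 4.6, $C\sqrt e\,(s\ell r)^{-2}\ge r^{35}/2$. Since $s\ell=c_*\omega^3m^{-4}$ and $m\le Cnr^{-74}$, we obtain $e\ge n^{-16}r^{2200}$ for large $n$. For large $n$ we also have $r\ge n^{-16/(p\gamma)}$. This gives the bound on $d_n$.

Finally, we mollify the added terms with a radial kernel. By (3), at a small enough scale this reduces the lower bound by at most a factor two. ∎

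We can now gather the results of the paper.

**Theorem 4.8.** *Let $d\ge2$, $p\ge1$ and $0<\delta\le c_d$, and let the target be uniform.*

*(a) For all large $n$, the supremum of $d_n$ over densities $f_1,\dots,f_{p+1}$ with $|f_k-1|\le\delta$ satisfies*
$$n^{-C_*(1+\frac1{p\delta})}\le\sup d_n\le n^{-c_d(1+\frac1{p\delta})}.$$

*(b) There is one such family for which the lower bound holds for infinitely many $n$.*

*(c) Let $(\tau_n)$ be any sequence that decays faster than every power of $n$. There are continuous densities with $|f_k-1|\le\delta$ such that $d_n\ge\tau_n$ for infinitely many $n$.*

*Proof.* These densities have jumps at most $3\delta$, with uniform constants, so the upper bound in (a) follows from Theorem 3.1. The lower bound is Proposition 4.7 with $f^0_\alpha=1$.

For (b) and (c), we start from the constant family and apply Proposition 4.7 repeatedly, with parameters $\delta_j$ and $n_j$. Let $b_j$ be the lower bound obtained at step $j$. We choose $n_j>n_{j-1}$ so large that the modified disc has radius at most $2^{-j}$ and lies where the previous family equals $1$. By (3), we can also require that step $j$ moves all potentials by less than $2^{-j}\min_{i<j}b_i$ in $L^2$. The modifications have disjoint supports, and the limiting family satisfies $d_{n_j}\ge b_j/2$ for every $j$.

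Taking $\delta_j=\delta$ gives (b). For (c), take $\delta_j=\delta/j$. The densities then converge uniformly, so their limits are continuous. Since $b_j$ is a negative power of $n_j$ with exponent fixed at step $j$, we can also choose $n_j$ so large that $b_j/2\ge\tau_{n_j}$. ∎

**Remark 4.9.** Take $\tau_n=e^{-(\log n)^2}$ in (c). The map $\alpha\mapsto u_\alpha$ is then $C^\infty$ by Theorem 2.8. It is not analytic on any neighborhood of $\mathcal A$, since that would imply $d_n\le Ce^{-cn^{1/p}}$. For continuous densities, Theorem 3.1 is thus the best general statement on the decay of the widths.

## References

[1] I. Babuška, F. Nobile, R. Tempone. A stochastic collocation method for elliptic partial differential equations with random input data. *SIAM J. Numer. Anal.* 45, 2007.

[2] P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, P. Wojtaszczyk. Convergence rates for greedy algorithms in reduced basis methods. *SIAM J. Math. Anal.* 43, 2011.

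[3] E. Bonnet-Weill, V. Ehrlacher, L. Nenna. A reduced-order model for parametrized Optimal Transport problems. arXiv:2604.09325, 2026.

[4] L. Caffarelli. Interior $W^{2,p}$ estimates for solutions of the Monge–Ampère equation. *Ann. of Math.* 131, 1990.

[5] L. Caffarelli, C. Gutiérrez. Properties of the solutions of the linearized Monge–Ampère equation. *Amer. J. Math.* 119, 1997.

[6] F.-U. Caja-Lopez, M. G. Delgadino, J. Kitagawa. Stability of optimal transport maps and second variation of the 2-Monge–Kantorovich distance. arXiv:2605.24232, 2026.

[7] A. Cohen, R. DeVore. Approximation of high-dimensional parametric PDEs. *Acta Numer.* 24, 2015.

[8] D. Cordero-Erausquin. Sur le transport de mesures périodiques. *C. R. Acad. Sci. Paris Sér. I* 329, 1999.

[9] A. Delalande, Q. Mérigot. Quantitative stability of optimal transport maps under variations of the target measure. *Duke Math. J.* 172, 2023.

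[10] V. Ehrlacher, D. Lombardi, O. Mula, F.-X. Vialard. Nonlinear model reduction on metric spaces. Application to one-dimensional conservative PDEs in Wasserstein spaces. *ESAIM: M2AN* 54, 2020.

[11] A. Figalli. *The Monge–Ampère Equation and Its Applications.* EMS, 2017.

[12] A. Figalli, Y. Jhaveri, C. Mooney. Nonlinear bounds in Hölder spaces for the Monge–Ampère equation. *J. Funct. Anal.* 270, 2016.

[13] A. González-Sanz, S. Sheng. Linearization of Monge–Ampère equations and statistical applications. arXiv:2408.06534, 2024.

[14] C. Gutiérrez, T. Nguyen. Interior gradient estimates for solutions to the linearized Monge–Ampère equation. *Adv. Math.* 228, 2011.

[15] C. Letrouit, T. Manole. Sharp stability of Brenier potentials and its link to Poincaré inequalities. arXiv:2610.37659, 2026.

[16] G. Loeper. On the regularity of the polar factorization for time dependent maps. *Calc. Var. Partial Differential Equations* 22, 2005.

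[17] OpenAI. Sharp one-third stability of Brenier maps. Preprint, github.com/openai/math, 2026.

[18] J. Yu, J. Hu, F. Li, S. Tong, Y. Yang, Z. Shen. Structure-preserving reduced-order modeling via low-rank transport signatures. arXiv:2607.01696, 2026.
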